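# Exact Minimax Bias of Fitted Values in Generalized Linear Models with Known and Unknown Designs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that each case in a regression sample, covariates included, comes from an arbitrary distribution with probability $\varepsilon$. We find the minimax mean absolute error of bounded fitted values, over all estimators and all designs, in the limit where the number of parameters $p$ grows and $p\log n/n\to0$. Two Lipschitz conditions are assumed; binary regression satisfies them with no restriction on covariates or parameters. The problem reduces exactly to one without covariates.

For logistic regression with $\varepsilon\le1/2$, the answer is $\varepsilon/\{2(1-\varepsilon)\}$ when the covariate distribution is known. When it is unknown, the answer is $\varepsilon/(1+\varepsilon)$ up to $\varepsilon=1/5$, and $(1+7\varepsilon)/\{18(1-\varepsilon)\}$ thereafter. For small $\varepsilon$, large $p$ and an unknown design, requiring the fit to be a logistic curve doubles the error. The optimal estimators are theoretical constructions whose cost is exponential in $p$.

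*Some key words:* Conditional unbiasedness; Generalized linear models; Gross errors; Leverage; Logistic regression; Minimax bias.

## 1. INTRODUCTION

A generalized linear model assigns to a response $Y$, given a covariate vector $X=x$, a distribution $P_u$ indexed by $u=x^T\theta$. The distribution $G$ of $X$, which we call the design, plays no part in likelihood inference. It does enter robust inference.

Stefanski, Carroll & Ruppert (1985) derived bounded influence scores that are unbiased on average over $G$. Their scores contain a centring vector which depends on $G$, and which vanishes by symmetry in the normal linear model. Künsch, Stefanski & Carroll (1989) required unbiasedness given $X$, so that consistency does not rest on the design. Both theories concern M-estimators and infinitesimal contamination.

We ask how much protection any estimator can give against a positive fraction of gross errors, and how much of it depends on knowing $G$. Stefanski et al. suggested controlling the influence on fitted values, and we measure error on that scale.

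Huber (1964) solved the minimax bias problem for location. For linear regression, Martin, Yohai & Zamar (1989) solved it within particular classes of estimators. Minimum distance and projection estimators come within constant factors of the lower bounds (Donoho & Liu, 1988; He & Simpson, 1993; Maronna & Yohai, 1993). For exponential families with arbitrary designs, Baraud & Chen (2024) give risk bounds, again up to constant factors. Diakonikolas et al. (2026) study a different advantage, that of having no contamination in the sampled covariates.

The closest exact result is due to Blanc (2026). When a binary response is a deterministic function of $X$, he obtains the optimal error $\varepsilon/\{2(1-\varepsilon)\}$ without knowledge of the design. He finds that this knowledge does help against an adversary who can also delete cases; see also Klivans et al. (2026). We show that for random responses it matters already under gross errors. Blanc, and Bousquet, Kane & Moran (2019) in density estimation, improve constants by leaving the model, and our estimators do so too.

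Section 2 reduces regression to a one-sample problem. Section 3 solves that problem for logistic regression. The proofs are in the appendix.

## 2. THE GENERAL THEORY

### 2.1 The contaminated regression model

Let $\{P_u\}$ be a measurable family of distributions indexed by an interval $\mathcal U$, and put $d(u,v)=\sup_A|P_u(A)-P_v(A)|$. The fitted value of interest is $\phi(u)\in[0,1]$. We assume throughout that

$$|\phi(u)-\phi(v)|\le d(u,v)\le\Lambda|\rho(u)-\rho(v)|\qquad(u,v\in\mathcal U),\tag{2.1}$$

where $\Lambda\ge1$ and $\rho:\mathbb R\to[0,1]$ is nondecreasing.

The first inequality holds whenever $\phi(u)$ is the expectation under $P_u$ of a fixed function with values in $[0,1]$. The second holds in the following cases, among others:

* binary regression with any monotone link, with $\mathcal U=\mathbb R$ and $\Lambda=1$;
* Poisson regression with means at most $\Lambda$;
* normal regression with known variance and bounded $\mathcal U$.

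The cases $(X_i,Y_i)$, $i=1,\dots,n$, are independent with distribution

$$(1-\varepsilon)\,G(dx)P_{x^T\theta}(dy)+\varepsilon H(dx,dy).\tag{2.2}$$

Here $H$ is arbitrary, and $G$ and $\theta\in\mathbb R^p$ are restricted only by $X^T\theta\in\mathcal U$ almost surely under $G$. We express contamination by its odds,

$$t=\varepsilon/(1-\varepsilon).$$

To represent knowledge of the design, we allow $N$ further covariate vectors $X_i'$, drawn independently from $G$ without responses. By $N=\infty$ we mean that $G$ is known. An estimator is a function $\hat f(x)$ computed from the data, possibly with randomization. Its risk is

$$E\int|\hat f(x)-\phi(x^T\theta)|\,G(dx).$$

For given $\varepsilon$, let $R(n,N)$ be the infimum over estimators of the supremum of the risk over $(G,\theta,H)$. We take $n\ge2$, write $C$ for absolute constants, and put

$$r_n=\{p\log(\Lambda n)/n\}^{1/2}.$$

### 2.2 One-sample bias curves

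A distribution $Q$ is an $\varepsilon$-contamination of $P_u$ exactly when $P_u\le(1+t)Q$. Without covariates, the maximum bias curve of a functional $T$ is therefore

$$b_T(t)=\sup\{|T(Q)-\phi(u)|:P_u\le(1+t)Q\}\qquad(t\ge0).$$

Call $(u,s)$ and $(v,s')$ *compatible* if some distribution $Q$ satisfies both $P_u\le(1+s)Q$ and $P_v\le(1+s')Q$. Equivalently,

$$\int\max\{dP_u/(1+s),\ dP_v/(1+s')\}\le1.\tag{2.3}$$

LEMMA 1. *A nonnegative function $b$ satisfies $b\ge b_T$ for some $T$ if and only if*

$$|\phi(u)-\phi(v)|\le b(s)+b(s')\quad\text{for all compatible }(u,s),(v,s').\tag{2.4}$$

When $s=s'$, the least value of $s$ allowed by (2.3) is $d(u,v)$. Let $D(u,v)$ be the least value of $(s+s')/2$ when $s$ and $s'$ may differ. The total variation distance from $P_u$ to $Q$ is at most $s$, so

$$d/2\le D\le d.\tag{2.5}$$

For $\Delta=d$ or $D$, define

$$\omega_\Delta(t)=\tfrac12\sup\{|\phi(u)-\phi(v)|:\Delta(u,v)\le t\}.$$

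Write cav for the least concave majorant on $[0,\infty)$, and set

$$\beta_K=\operatorname{cav}\omega_d,\qquad\beta_U=\operatorname{cav}\omega_D.$$

The subscripts refer to known and unknown designs. Lemma 1 implies that, for $t>0$,

$$\beta_K=\operatorname{cav}\,\inf_T b_T,\qquad\beta_U=\inf_T\,\operatorname{cav}b_T.\tag{2.6}$$

### 2.3 Attainable bias curves

Every concave Lipschitz bias curve that can be attained without covariates can be attained in regression, whatever the design and the leverage of the outliers.

THEOREM 1. *Assume (2.1). Let $b:[0,\infty)\to[0,1]$ be concave and nondecreasing, with Lipschitz constant $\gamma$. If $b\ge b_T$ for some $T$, then there is an estimator, using neither $\varepsilon$ nor any knowledge of $G$, whose risk is at most*

$$b(t)+C(1+\gamma)(1+t)r_n$$

*for all $\varepsilon<1$ and all $(G,\theta,H)$.*

*Conversely, if a sequence of estimators has limiting risk at most $b(t)$ in all these cases, then $b\ge b_T$ for some $T$.*

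### 2.4 The minimax bias and the value of the design

THEOREM 2. *Assume (2.1). Let $0<\varepsilon\le1/2$, $p\ge3$ and $k=\lfloor(p-1)/2\rfloor$. For $0\le N<\infty$,*

$$\beta_U(t)\{1-(4N+10)/k\}\le R(n,N)\le\beta_U(t)+Cr_n.\tag{2.7}$$

*For $2\le N\le\infty$,*

$$\beta_K(t)\le R(n,N)\le\beta_K(t)+Cr_{\min(n,N)}.\tag{2.8}$$

COROLLARY 2.1. *We have $\beta_K(t)\le\beta_U(t)\le\beta_K(2t)\le2\beta_K(t)$. If $\{P_u\}$ is a symmetric location family, then $\beta_U=\beta_K$.*

*Remarks.* 1. Fix the family, and let $p\to\infty$ with $r_n\to0$. The minimax risk tends to $\beta_U(t)$ if $N/p\to0$, and to $\beta_K(t)$ if $N/(p\log N)\to\infty$. Up to a logarithm, $p$ clean covariate vectors are needed, and suffice, to obtain the whole benefit of knowing the design.

2. The two expressions in (2.6) differ in the order of two operations. If $G$ is known, comparing it with the observed design reveals the fraction of outliers at each $x$, and the functional can be tuned to that fraction. Otherwise one functional must serve for all fractions. The concave majorant appears because outliers can be spread unevenly over the design.

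3. Estimating the centring vector from the sampled covariates, as in Section 2.4 of Stefanski et al. (1985), is a procedure with $N=0$. It is subject to the lower bound in (2.7).

### 2.5 Construction of the estimators

The first $n_1=\lfloor n/2\rfloor$ cases supply a finite list of candidates. The level sets of $\lfloor\Lambda n\rho\rfloor$ are intervals. Let $[u]\in\mathcal U$ depend only on the interval containing $u$, and lie in that interval whenever it meets $\mathcal U$. Then $d(u,[u])\le1/n$ on $\mathcal U$.

For each possible value of $([X_1^T\theta],\dots,[X_{n_1}^T\theta])$, keep one parameter that produces it. A candidate $j$ with parameter $\theta_j$ predicts $u_j(x)=[x^T\theta_j]$.

The remaining $n_2=n-n_1$ cases, relabelled $i=1,\dots,n_2$, are processed in turn. Before case $i$, the candidates have weights

$$\pi_{ij}\propto\exp\Big(\kappa\sum_{l<i}g_{lj}\Big),\tag{2.9}$$

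where the gains $g_{lj}$ are defined below and $\kappa$ is given in the appendix. At each $x$, the weights and the predictions determine a fitted value $a_i(x)$ and test functions $h_{ij}(x,y)\ge0$. The estimator is

$$\hat f=n_2^{-1}\sum_i a_i.$$

Following the idea of Blackwell (1956), we choose the tests so that the weighted mean gain is nonpositive for every possible observation. Since the tests are nonnegative, the contribution of $H$ can be dropped from a lower bound on a candidate's expected gain. The next two lemmas make the choice at a fixed $x$. We write $P_j=P_{u_j}$, $\phi_j=\phi(u_j)$, and $Ph$ for an expectation.

LEMMA 2. *Let $b\ge b_T$ be as in Theorem 1. Take finitely many $u_j\in\mathcal U$ and $\lambda_j\in[0,\gamma]$, and put $c_j=\sup_{s\ge0}\{b(s)-\lambda_js\}$. For every probability vector $\pi$ there are $a\in[0,1]$ and functions $0\le h_j\le2+3\gamma$ such that*

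$$P_jh_j\ge|a-\phi_j|-c_j+\lambda_j\quad\text{for every }j,\tag{2.10}$$

$$\sum_j\pi_j\{h_j(y)-\lambda_j\}\le0\quad\text{for every }y.\tag{2.11}$$

For Theorem 1, a candidate is a listed parameter together with a slope $\lambda_j\in\{0,\gamma/n,\dots,\gamma\}$. Its gain is

$$g_{ij}=h_{ij}(X_i,Y_i)-\lambda_j.\tag{2.12}$$

We apply Lemma 2 after rounding the weights to a finite $1/n$-net of the simplex in $\ell_1$ distance. Only finitely many choices are then involved, so they are measurable.

LEMMA 3. *Let $c,\lambda\ge0$ satisfy $|\phi(u)-\phi(v)|\le2c+2\lambda d(u,v)$ for all $u,v$. For finitely many $u_j$ and every positive probability vector $\pi$, there are $a\in[0,1]$ and functions $0\le h_j\le2\lambda$ such that, with $e_j=|a-\phi_j|-P_jh_j$,*

$$\sum_j\pi_jh_j(y)=\lambda\quad\text{for every }y,\qquad\sum_j\pi_je_j\le c-\lambda.\tag{2.13}$$

For (2.8), we use Lemma 3 and the gain

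$$g_{ij}=(1+t)h_{ij}(X_i,Y_i)+e_{ij}(X_i')-c-\lambda t.\tag{2.14}$$

## 3. APPLICATION TO LOGISTIC REGRESSION

### 3.1 The logistic model

Now let $P_u$ be the Bernoulli distribution with mean $\phi(u)=F(u)=1/(1+e^{-u})$. Condition (2.1) holds with $\rho=F$ and $\Lambda=1$.

THEOREM 3. *In logistic regression with $0<\varepsilon\le1/2$,*

$$\beta_K=\frac{\varepsilon}{2(1-\varepsilon)},\qquad
\beta_U=\begin{cases}\dfrac{\varepsilon}{1+\varepsilon}&(\varepsilon\le1/5),\\[2ex]\dfrac{1+7\varepsilon}{18(1-\varepsilon)}&(1/5\le\varepsilon\le1/2).\end{cases}$$

*The lower bound $\beta_K$ holds at each fixed design with $G\{0\}=0$.*

The ratio $\beta_U/\beta_K$ tends to two as $\varepsilon\to0$, so the factor in Corollary 2.1 is sharp. The estimators attaining these values are tuned to $\varepsilon$. If consistency at the model is required, one estimator is asymptotically optimal for all $\varepsilon$ at once.

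COROLLARY 3.1. *In logistic regression, a single estimator with $N=0$ has risk at most $\varepsilon+C(1+t)r_n$ for all $\varepsilon<1$. No sequence of estimators that is consistent at every uncontaminated model has limiting worst-case risk below $\varepsilon$, even if $G$ is known.*

*With $r_n^{1/2}$ in place of $r_n$, the estimator can also be made efficient in the following sense. If $\varepsilon=0$, $p$ is fixed, $E\|X\|<\infty$ and maximum likelihood is root-$n$ consistent, then it equals the maximum likelihood fit with probability tending to one.*

### 3.2 Estimators of the regression parameter

The usual robust methods report a fit $F(x^T\hat\theta)$. Let $R^*(n,N)$ be the minimax risk over such fits, with randomized $\hat\theta$ allowed.

THEOREM 4. *In logistic regression with $p\ge3$ and $0<\varepsilon\le1/2$,*

$$2\varepsilon\{1-(p-1)^{-1}-C\varepsilon^{1/2}\}\le R^*(n,0)\le2t+Cr_n.\tag{3.1}$$

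*For $2\le N\le\infty$,*

$$t/2\le R^*(n,N)\le t/2+Cr_{\min(n,N)}.\tag{3.2}$$

Suppose that $\varepsilon$ is small, $p$ is large and sampling error is negligible. With an unknown design, every estimator of $\theta$ then has at least about twice the optimal worst-case error. Among randomized estimators of $\theta$, knowing the design is worth a factor of four.

### 3.3 Example

Take five linearly independent design points. In the contaminated population each has mass $1/5$ and success rate $1/3$. At two of them this rate is genuine. At the other three the true rate is zero, a limit of the logistic model, and all successes are gross errors. Then $\varepsilon=1/5$.

The true design gives mass $1/4$ to each point of the first kind and $1/6$ to each of the second, so each kind carries half the mass. The contaminated sample says nothing about which points are which. Averaged over the ten possibilities, every fit has error at least $1/6$, which equals $\beta_U$. Knowing $G$ would identify the three points.

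Table 1. *Limiting minimax mean absolute error of fitted probabilities.*

| $\varepsilon$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 |
|---|---|---|---|---|---|---|
| Design known | 0.0051 | 0.0263 | 0.0556 | 0.1250 | 0.2143 | 0.3333 |
| Design unknown | 0.0099 | 0.0476 | 0.0909 | 0.1667 | 0.2460 | 0.3519 |

### 3.4 Conclusions

For fitted values satisfying (2.1), the minimax bias under gross errors is determined by a one-sample calculation. Knowledge of the design leaves it unchanged in symmetric location families, and can nearly halve it in logistic regression.

These conclusions concern absolute error. The value $\beta_U$ is a worst case over designs, and at a particular design or for small $p$ the error can be smaller. The candidate list may have $(\Lambda n)^{O(p)}$ members, so the estimators serve as benchmarks for practical procedures.

## APPENDIX

### *Preliminary results*

We use three standard facts.

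(i) A separately continuous bi-affine function on a product of convex sets, one of them compact, satisfies the minimax equality (Sion, 1958).

(ii) Suppose that there are $J$ candidates, and that all gains lie in an interval of length $B$. With $\kappa=B^{-1}(8\log J/n_2)^{1/2}$, the weights (2.9) satisfy, for every sequence of gains and every $j$,

$$\sum_i g_{ij}\le\sum_i\sum_l\pi_{il}g_{il}+B\{n_2(\log J)/2\}^{1/2}$$

(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

(iii) Suppose that a class of functions bounded by one has at most $S$ restrictions to any $m$ points. Then the expected supremum of the differences between sample and population means is at most $C\{\log(2S)/m\}^{1/2}$. This is the symmetrization bound of Vapnik and Chervonenkis; see Devroye & Lugosi (2001, Ch. 3).

The values of $[x^T\theta]$ at $m$ points are determined by the position of $\theta$ relative to at most $m\Lambda n$ hyperplanes. An arrangement of $A$ hyperplanes in $\mathbb R^p$ has at most $(2A+1)^p$ faces, so there are at most $(2m\Lambda n+1)^p$ such vectors of values. In particular, $\log J\le Cp\log(\Lambda n)$ in both constructions.

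One listed parameter $\theta_j$ agrees with the true $\theta$, after rounding, at $X_1,\dots,X_{n_1}$. Apply (iii) to the sets $\{x:[x^T\theta']\ne[x^T\theta]\}$, indexed by $\theta'$. Since $G$ is at most $1+t$ times the covariate marginal of (2.2), this candidate satisfies

$$E\xi\le C(1+t)r_n,\qquad\text{where }\xi=\int d\{x^T\theta,u_j(x)\}\,G(dx).\tag{A.1}$$

The choice of this candidate depends only on $\theta$ and the first $n_1$ cases.

### *Proofs of the lemmas*

*Proof of Lemma 1 and (2.6).* Necessity of (2.4) is the triangle inequality. Conversely, fix $Q$. By (2.4), the compact intervals $\phi(u)\pm b(s)$ with $P_u\le(1+s)Q$ intersect in pairs. They therefore have a common point, which we take as $T(Q)$.

Applying this to the function equal to $\omega_d(t)$ on $[0,t]$ and to one elsewhere gives $\inf_Tb_T(t)\le\omega_d(t)$. Necessity gives the reverse inequality, and the first part of (2.6) follows.

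For the second part, the lemma shows that a line $c+\lambda s$ with $c,\lambda\ge0$ majorizes some $b_T$ exactly when

$$|\phi(u)-\phi(v)|\le2c+2\lambda D(u,v)\quad\text{for all }u,v.$$

This says that the line majorizes $\omega_D$. Now take the infimum of $c+\lambda t$ over these lines. ∎

*Proof of Lemma 2.* Put $M=2+3\gamma$ and $\nu=\sum_jP_j$. Let $\mathcal C$ be the set of $(a,h_1,h_2,\dots)$ satisfying $0\le a\le1$, $0\le h_j\le M$ and (2.10). It is convex, and it is compact when $L^\infty(\nu)$ has its weak* topology.

Fix a distribution $Q\ll\nu$. By (i),

$$V_j:=\max\{P_jh:0\le h\le M,\ Qh\le\lambda_j\}=\inf_{z\ge0}\Big\{\lambda_jz+M\int(dP_j-z\,dQ)_+\Big\}.$$

We claim that, for all $j$ and $l$,

$$|\phi_j-\phi_l|\le(c_j-\lambda_j+V_j)+(c_l-\lambda_l+V_l).\tag{A.2}$$

Take $z_j,z_l\ge0$. Put $s_j=(z_j-1)_+$ and $\delta_j=\int(dP_j-z_j\,dQ)_+$, and similarly for $l$. Since $\delta_j\ge(1-z_j)_+$,

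$$c_j-\lambda_j+\lambda_jz_j+M\delta_j\ge c_j+\lambda_js_j+(M-\gamma)\delta_j\ge b(s_j)+2(1+\gamma)\delta_j.\tag{A.3}$$

With $\delta=\delta_j+\delta_l$, define the distribution

$$Q'=\{Q+(P_j-z_jQ)_++(P_l-z_lQ)_+\}/(1+\delta).$$

Then $P_j\le(1+s_j)(1+\delta)Q'$, and similarly for $l$.

The right derivative of $b$ satisfies $b'(s)\le\gamma$ and $sb'(s)\le b(s)-b(0)\le1$. By concavity,

$$b\{s+(1+s)\delta\}\le b(s)+(1+\gamma)\delta.$$

Hence (2.4) gives

$$|\phi_j-\phi_l|\le b(s_j)+b(s_l)+2(1+\gamma)\delta.$$

Combining this with (A.3) and minimizing over $z_j,z_l$ proves (A.2).

The intervals $\phi_j\pm(c_j-\lambda_j+V_j)$ thus have a common point, which can be taken in $[0,1]$. Together with the maximizing tests, it gives a member of $\mathcal C$ for which

$$\sum_j\pi_j(Qh_j-\lambda_j)\le0.$$

By (i), a single member of $\mathcal C$ satisfies this for every $Q\ll\nu$. So (2.11) holds $\nu$-almost everywhere. Set all $h_j$ to zero on the exceptional set. ∎

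*Proof of Lemma 3.* Divide $(0,1)$ into consecutive intervals $I_j$ of lengths $\pi_j$, in increasing order of $\phi_j$. Let $j(z)$ index the interval containing $z$, and take $a=\phi_{j(1/2)}$.

For $z<1/2$, let $A_z$ be the set where the density of $P_{j(z)}$ exceeds that of $P_{j(1-z)}$. Let $A_{1-z}$ be its complement. Define

$$h_j(y)=2\lambda\pi_j^{-1}\int_{I_j}1(y\in A_z)\,dz.$$

Then $\sum_j\pi_jh_j=\lambda$. Writing $d_z=d(u_{j(z)},u_{j(1-z)})$, we also have

$$\sum_j\pi_jP_jh_j=\lambda+2\lambda\int_0^{1/2}d_z\,dz$$

and

$$\sum_j\pi_j|a-\phi_j|=\int_0^{1/2}|\phi_{j(z)}-\phi_{j(1-z)}|\,dz\le c+2\lambda\int_0^{1/2}d_z\,dz.$$

Subtraction gives (2.13). ∎

### *Proofs of Theorems 1 and 2 and Corollary 2.1*

Write $L_i=\int|a_i(x)-\phi(x^T\theta)|\,G(dx)$. Let $E_i$ denote expectation given all data used before round $i$. By convexity, the risk of $\hat f$ is at most $n_2^{-1}\sum_iEL_i$.

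*Proof of Theorem 1.* Choose the candidate whose parameter satisfies (A.1) and whose slope is the least grid value not below $b'(t)$. Then

$$c_j+\lambda_jt\le b(t)+\gamma t/n.$$

Since $0\le h_{ij}\le M$, equations (2.1), (2.10) and (2.12) give

$$E_ig_{ij}\ge(1-\varepsilon)\int P_{x^T\theta}h_{ij}(x,\cdot)\,G(dx)-\lambda_j\ge\frac{L_i-c_j+\lambda_j-(M+1)\xi}{1+t}-\lambda_j.$$

Therefore

$$L_i\le c_j+\lambda_jt+(M+1)\xi+(1+t)E_ig_{ij}.$$

By (2.11) and the rounding of the weights, each weighted mean gain is at most $M/n$. Fact (ii) then gives $n_2^{-1}\sum_ig_{ij}\le C(1+\gamma)r_n$. Average over $i$, take expectations and use (A.1).

For the converse, take a design concentrated at one nonzero point. Compatible pairs $(u,s)$ and $(v,s')$ can produce the same distribution of the data. The two risks then sum to at least $|\phi(u)-\phi(v)|$. Passing to the limit gives (2.4), and Lemma 1 applies. ∎

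*Proof of Theorem 2.* We prove the four bounds in turn.

*Upper bound in (2.7).* By (2.1) and (2.5), $\beta_K(s)\le\beta_U(s)\le s$. A supporting line $c+\lambda s$ of either function at $t$ therefore has $c\ge0$ and $0\le\lambda\le1$. Take such a line for $\beta_U$. The function $b(s)=\min(1,c+\lambda s)$ satisfies (2.4), and Theorem 1 gives the bound.

*Upper bound in (2.8).* Replace $n$ by $\min(n,N)$, and simulate the $X_i'$ if $G$ is known. Take a supporting line of $\beta_K$ at $t$ and use the gains (2.14). They are bounded by an absolute constant, and by (2.13) their weighted mean is nonpositive. For the candidate in (A.1),

$$E_ig_{ij}\ge\int\{P_{x^T\theta}h_{ij}(x,\cdot)+e_{ij}(x)\}\,G(dx)-c-\lambda t\ge L_i-3\xi-\beta_K(t).$$

Apply (ii) and (A.1).

*Lower bound in (2.8).* A concave majorant in one variable is a supremum over two-point mixtures. Thus $\operatorname{cav}\omega_\Delta(t)$ is the supremum of

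$$W=\tfrac12\sum_{l=1}^2\alpha_l|\phi(u_l)-\phi(v_l)|\quad\text{subject to}\quad\sum_{l=1}^2\alpha_l\Delta(u_l,v_l)\le t,\tag{A.4}$$

where $\alpha$ is a probability vector.

For $\Delta=d$, let $G$ put masses $\alpha_1,\alpha_2$ on two linearly independent points. Choose two parameters giving the linear predictors $(u_1,u_2)$ and $(v_1,v_2)$. The two joint distributions are within total variation $t$, so they have a common $\varepsilon$-contamination. One of the two risks is then at least $W$.

*Lower bound in (2.7).* Use (A.4) with $\Delta=D$. Write $D_l=D(u_l,v_l)\le1$ and $t_0=\sum_l\alpha_lD_l\le t\le1$. Choose $Q_l,s_l,s_l'$ such that

$$P_{u_l}\le(1+s_l)Q_l,\qquad P_{v_l}\le(1+s_l')Q_l,\qquad s_l+s_l'=2D_l.$$

Take $2k+1$ linearly independent design points, so that their linear predictors can be assigned freely. For $l=1,2$, give $k$ of the points mass $w_l=\alpha_l(1+D_l)/k$ each, with response distribution $Q_l$. Give the last point mass $4/k$, with a fixed response distribution from the model. After normalization, this measure is the distribution of the observed cases.

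Now choose the truth at random. For each $l$, independently select a uniformly distributed subset of the points of type $l$, of size

$$\lfloor k(1+s_l)/(2+2D_l)\rfloor.$$

These points have predictor $u_l$ and clean mass $w_l/(1+s_l)$. The others of that type have predictor $v_l$ and clean mass $w_l/(1+s_l')$. The last point is entirely clean. The clean measure is dominated by the observed measure, and its normalized covariate marginal is $G$.

Without rounding, each of the two groups of type $l$ would have clean mass $\alpha_l/2$. Rounding changes the mass of each group by at most $w_l\le2\alpha_l/k$. It changes their sum by at most

$$\frac{w_l|s_l-s_l'|}{(1+s_l)(1+s_l')}\le\frac{2\alpha_lD_l}{k}.$$

The total clean mass $Z$ therefore lies in $[1+2/k,\,1+6/k]$, and the remaining mass is at most $t_0(1+2/k)$. The odds of contamination are at most $t$, so (2.2) holds for some $H$.

The contaminated sample is independent of the selected subsets. Reveal to the estimator the group of every point occurring among the $X_i'$. Since $Z$ does not depend on the subsets, the unrevealed memberships remain uniformly distributed subject to their counts.

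Let $m_l$ and $m_l'$ be the unrevealed clean masses of the two groups of type $l$. Each is at least $\alpha_l/2-(N+1)w_l$. By the triangle inequality at each unrevealed point, the posterior expected loss of any fit is at least

$$Z^{-1}\sum_l\min(m_l,m_l')\,|\phi(u_l)-\phi(v_l)|\ge W\{1-(4N+10)/k\}.$$

Taking the supremum in (A.4) completes the proof. ∎

*Proof of Corollary 2.1.* By (2.5), $\omega_d(t)\le\omega_D(t)\le\omega_d(2t)$. Together with concavity, this gives the inequalities.

In a symmetric location family, a reflection exchanges $P_u$ and $P_v$. The function $(a,a')\mapsto\int\max(a\,dP_u,a'\,dP_v)$ is then symmetric as well as convex. Hence (2.3) implies

$$\tfrac12\{(1+s)^{-1}+(1+s')^{-1}\}\{1+d(u,v)\}\le1.$$

A harmonic mean is at most the arithmetic mean, so $d(u,v)\le(s+s')/2$. Thus $D=d$. ∎

### *Proofs for logistic regression*

*Proof of Theorem 3.* Here $d(u,v)=|F(u)-F(v)|$, so $\beta_K(t)=\min(t,1)/2$.

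If $G\{0\}=0$, there is a vector $v$ with $v^TX\ne0$ almost surely. As $z$ runs over $[0,\infty)$, the total variation distance between the joint models with parameters $\pm zv$ takes every value in $[0,1)$. This distance equals the mean absolute difference of the fitted values. The two-point argument therefore gives the lower bound $t/2$ at this design.

To find $\beta_U$, take success probabilities $q<q'$, and let $Q$ have success probability $\mu$. Moving $\mu$ into $[q,q']$ reduces both of the required odds. For $\mu$ in that interval they are

$$s=\frac{\mu-q}{1-\mu},\qquad s'=\frac{q'-\mu}{\mu}.$$

By continuity, a line $c+\lambda s$ with $c,\lambda\ge0$ therefore majorizes $\omega_D$ exactly when

$$z+z'\le2c+\lambda\Big(\frac z{1-\mu}+\frac{z'}\mu\Big)\qquad(0<\mu<1,\ \ 0\le z\le\mu,\ \ 0\le z'\le1-\mu).$$

It suffices to check the corners of each rectangle. On putting $s=\mu/\{2(1-\mu)\}$, the corner $(\mu,0)$ requires

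$$c+\lambda s\ge s/(1+2s)\qquad(s>0).$$

The corner $(0,1-\mu)$ gives the same condition. The corner $(\mu,1-\mu)$ is most restrictive at $\mu=1/2$, where it requires $c+\lambda\ge1/2$.

Thus $\beta_U$ is the least nondecreasing concave function above the curve $s/(1+2s)$ and the point $(1,1/2)$. The tangent from this point touches the curve at $s=1/4$. Hence $\beta_U(t)=t/(1+2t)$ for $t\le1/4$, and $\beta_U(t)=(1+8t)/18$ for $1/4\le t\le1$. Substitute $t=\varepsilon/(1-\varepsilon)$. ∎

*Proof of Corollary 3.1.* The mean functional has $b_T(t)=t/(1+t)=\varepsilon$. This curve is concave with $\gamma=1$, so Theorem 1 gives the upper bound.

At a one-point design, contamination can turn a success probability $q$ into $(1-\varepsilon)q+\varepsilon$, which is again in the model. A consistent estimator then has limiting error $\varepsilon(1-q)$. Let $q\to0$.

For the last assertion we may assume $n\ge4$ and $r_n\le1$. Compute $\hat f$ from half of the sample. Replace it by the maximum likelihood fit whenever that fit exists and their mean absolute difference on the other half is at most $r_n^{1/2}$.

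By rounding and (iii), the sample means of $|F(X^T\theta')-\hat f(X)|$ differ from their expectations by at most $Cr_n$ in expected supremum over $\theta'$. Replacement therefore adds at most $(1+t)(r_n^{1/2}+Cr_n)$ to the risk. Under the stated conditions both fits are within $O_P(r_n)$ of the truth, so replacement occurs with probability tending to one. ∎

*Proof of Theorem 4.* We treat (3.1) first.

*Upper bound in (3.1).* We use the minimum distance argument of Yatracos (1985). Let $\hat\theta$ minimize, to within $1/n$,

$$\sup_v\Big|n^{-1}\sum_i\{Y_i-F(X_i^T\theta')\}\operatorname{sign}(X_i^Tv)\Big|$$

over $\theta'$. By rounding and (iii), these averages converge uniformly in $(\theta',v)$, with expected error at most $Cr_n$. At the true parameter their expectations are at most $\varepsilon$ in absolute value.

Subtract the expectations at $\hat\theta$ and at $\theta$, with $v=\theta-\hat\theta$. This bounds the expected mean absolute error under the contaminated design by $2\varepsilon+Cr_n$. Multiplication by $1+t$ gives the bound under $G$.

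*Lower bound in (3.1).* By increasing $C$ we may assume that $\varepsilon$ is small. Put

$$k=\min(p-1,\lceil\varepsilon^{-1/2}\rceil),\qquad w=(1-80\varepsilon)/k,\qquad\mu=\varepsilon/w,\qquad a=F^{-1}(\mu).$$

Then $k\ge2$ and $\mu\le C\varepsilon^{1/2}$. Use coordinates $\theta_0,\dots,\theta_k$, and write $S=\theta_1+\dots+\theta_k$. For a large number $L$, take design points whose linear predictors are

$$\theta_0,\qquad\theta_0+S,\qquad\theta_0+aS-L\theta_i\quad(i=1,\dots,k).$$

In the observed distribution, the first two points have mass $40\varepsilon$ each, and success probabilities $F(0)$ and $F(1)$. Each of the others has mass $w$ and success probability $\mu$.

Under hypothesis $j\in\{1,\dots,k\}$, set $\theta_j=1$ and all other coordinates to zero. Point $j$ has success probability $F(a-L)$ and clean mass $w(1-\mu)$. All other points are clean. Each hypothesis explains the observed distribution with contamination $w\mu=\varepsilon$, and its design gives every point at least its clean mass.

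Consider any value of $\hat\theta$. If $\hat\theta_0>1/4$ or $\hat\theta_0+\hat S<3/4$, one of the first two fitted values is wrong by more than $1/20$. The loss is then at least $2\varepsilon$.

Otherwise $\hat S\ge1/2$, and some $i$ has $\hat\theta_i\ge\hat S/k$. For large $L$, the fitted predictor at point $i$ is at most $1/4+(a-L/k)/2$. Its fitted value therefore tends to zero as $L\to\infty$, uniformly in $\hat\theta$.

Average the loss over the $k$ hypotheses. Point $i$ contributes at least $w\mu(1-1/k)-o(1)$. By the triangle inequality, each of the other $k-1$ points contributes at least $w\mu(1-\mu)/k-o(1)$. The total is at least

$$\varepsilon(1-1/k)(2-\mu)-o(1).$$

Letting $L\to\infty$ proves the bound.

*Proof of (3.2).* The lower bound is (2.8). For the upper bound, modify Lemma 3 as follows, with $c=0$ and $\lambda=1/2$. In the notation of its proof, put

$$h_j(1)=2|I_j\cap(\tfrac34,1)|/\pi_j,\qquad h_j(0)=2|I_j\cap(0,\tfrac14)|/\pi_j,$$

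$$e_j=\sum_l\pi_l|\phi_l-\phi_j|-P_jh_j.$$

Then $0\le h_j\le2$ and $\sum_j\pi_jh_j(y)=1/2$. With $q(z)=\sum_j\pi_j1(\phi_j>z)$,

$$\sum_j\pi_jP_jh_j-\tfrac12=2\int_0^1\min(q,\tfrac14,1-q)\,dz\ge2\int_0^1q(1-q)\,dz=\sum_{j,l}\pi_j\pi_l|\phi_j-\phi_l|.$$

So (2.13) holds. The proof of the upper bound in (2.8) now applies, with $L_i$ replaced by the average loss of the rounded candidates under the weights $\pi_{il}$.

Choose a round $i$ uniformly, draw $l$ with probabilities $\pi_{il}$, and report $\theta_l$. Undoing the rounding changes its fitted values by at most $1/n$. ∎
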